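\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{mathrsfs}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\allowdisplaybreaks[3]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lo}{\mathscr{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sv}{\operatorname{sv}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Global Convergence Is Generic for Multilayer\\ Smooth-Rectifier Networks in the Mean Field Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
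\maketitle

\begin{abstract}
Pham and Nguyen showed that a multilayer network in the mean field regime, started from a bidirectionally diverse initialization, attains the global optimum provided that its weights converge in a suitable sense. This proviso cannot be taken for granted: the weights may escape to infinity, and the features may degenerate in the limit.

We prove a global convergence theorem with no assumption on the trajectory. Consider a fully connected network of any depth with GELU, SiLU, softplus or a similar activation, all of whose layers are trained on a finite data set, without noise or regularization. We show that the mean field gradient flow drives the loss to its infimum from an open and dense set of initializations. For the square loss the weights converge exponentially fast, and convergence to zero loss passes to stochastic gradient descent at finite widths and constant step size. The key is a form of bidirectional diversity whose cost does not grow with the training time.
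\end{abstract}

\section{Introduction}

Under the mean field (MF) scaling, a wide neural network keeps moving its features during training, and its dynamics approaches a nonlinear infinite-dimensional gradient flow. The theory began with two layers \cite{MMN18,CB18} and was carried to arbitrary depth by the neuronal embedding framework of Nguyen and Pham \cite{NP23}. Its central question is whether this flow finds a global optimum.

Pham and Nguyen \cite{PN20} gave a conditional answer at every depth. They call an initialization \emph{bidirectionally diverse} if, in each hidden layer, the incoming and outgoing weights of a random neuron jointly have full support. They proved that this property persists at all finite times. They then deduced optimality, assuming that the weights converge and that the velocity of the last layer tends to zero uniformly. Convergence assumptions recur in later work on residual networks \cite{FLYZ21}, on the maximal update parametrization \cite{CYZG25}, and even on shallow models \cite{PPP26}. Unconditional guarantees for deep fully connected networks have been obtained by keeping the weights near a well-conditioned initialization \cite{DLL19,NM20}, by leaving some layers untrained \cite{CVB22}, or by injecting noise \cite{TGH26}. The difficulty with the plain MF flow is that finite-time diversity comes with no estimate. Weights can diverge \cite{KGDJ25}, and nothing evidently stops the features from collapsing as $t\to\infty$.

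In this note we dispense with the convergence assumption. For smooth rectifier activations, any depth and any finite set of pairwise non-parallel inputs, \emph{the initializations from which the MF flow converges globally contain an open and dense subset of the Hilbert space of square-integrable weights}. No condition is placed on the scale of the initialization, the initial loss or the size of the labels. Thus no suboptimal outcome of training has a basin with interior, whether it occurs at a critical point or at infinity. This is an effect of letting the widths be unbounded. At fixed widths, however large, such networks (with biases) can have suboptimal local minima \cite{DLS19}, and local minima of an analytic loss trap open sets of initializations \cite{AK06}.

The proof rests on a quantitative version of the insight of \cite{PN20}. We add a few neurons of small norm to a given network. We show that their incoming, or outgoing, weights can be initialized so as to point in any prescribed directions at any prescribed time $T$, with lengths bounded below \emph{independently of $T$}. The argument combines the balancedness law \cite{DHL18} with a homotopy. Topological arguments of this kind appear in \cite{CB18,PN21}, and in combination with balancedness in \cite{Woj20}. There they apply to a single neuron moving in a given field. Here they apply to all layers at once, and to neurons that alter the flow they are moving in.

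The second ingredient is that the limiting loss can take only finitely many values. For a fixed architecture this follows from the finiteness of generalized critical values \cite{KOS00,DA00}, as observed in \cite{KGDJ25}. We need it for all widths simultaneously, and we prove it in that form.

We should be clear about the scope. Genericity is meant topologically. We do not claim that a particular random initialization succeeds, and we give no bound on the time or the widths required. The data set is finite, and the nonsmooth ReLU is not covered. The conditional theorem of \cite{PN20} treats general data distributions and bounded activations, so neither theorem contains the other.

\paragraph*{Organization.}
Section \ref{sec:setup} sets up the network and its MF limit. Section \ref{sec:global} states and proves the main result, Theorem \ref{thm:main}. Section \ref{sec:finite} transfers it to networks of finite width.

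\paragraph*{Notations.}
The letter $K$ stands for constants that may depend on the depth, the data, the loss and the activation, but not on the widths unless we say so. Further dependence is shown by subscripts. We write $|\cdot|$ for Euclidean norms and for Lebesgue measure, $\|\cdot\|$ for $L^2$ and Hilbert--Schmidt norms, and $[n]=\{1,\dots,n\}$. The operator $a\otimes b$ is $f\mapsto\langle b,f\rangle a$. For a matrix $A$ we put $\sv(A)=\min_{|u|=1}|Au|$.

\section{Multilayer networks and their mean field limit}\label{sec:setup}

\subsection{The finite-width network}

Fix a depth $L\ge2$ and hidden widths $n_1,\dots,n_{L-1}$, and put $n_0=n_L=1$. On an input $x\in\R^d$ the network computes
\[
\mathbf H_1(x,k)=\langle\mathbf w_1(k),x\rangle,\qquad
\mathbf H_i(x,k)=\frac1{n_{i-1}}\sum_{l=1}^{n_{i-1}}\mathbf w_i(l,k)\,\varphi(\mathbf H_{i-1}(x,l)),\quad 2\le i\le L,
\]
for $k\in[n_i]$, and returns $\hat{\mathbf y}(x)=\mathbf H_L(x,1)\in\R^q$. The weights take values in $\R^d$ in the first layer, in $\R^q$ in the last, and in $\R$ otherwise.

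We are given data $(x_j,y_j)_{j\in[N]}$ and a loss $\mathcal L\ge0$. A step of stochastic gradient descent (SGD) draws $j$ uniformly from $[N]$ and updates every layer by
\[
\mathbf w_i\leftarrow\mathbf w_i-\epsilon\,n_{i-1}n_i\,\frac{\partial}{\partial\mathbf w_i}\mathcal L(y_j,\hat{\mathbf y}(x_j)).
\]
This is the scaling of \cite{PN20} with constant learning rate schedules. We write $\mathbf W(\nu)$ for the weights after $\nu$ steps.

\subsection{The mean field limit}

The neurons of hidden layer $i$ are indexed by $\Omega_i=[0,1]$, with Lebesgue measure $P_i$. Let
\[
\cH_0=\R^d,\qquad\cH_i=L^2(P_i)\quad(1\le i\le L-1),\qquad\cH_L=\R^q.
\]
The weights are square-integrable functions $w_1(c_1)\in\R^d$, $w_i(c_{i-1},c_i)\in\R$ and $w_L(c_{L-1})\in\R^q$. We view $w_i$ as the kernel of a Hilbert--Schmidt operator $W_i:\cH_{i-1}\to\cH_i$. The tuples $W=(W_1,\dots,W_L)$ form a Hilbert space $\cW$, with $\|W\|^2=\sum_i\|W_i\|^2$.

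The forward pass on the $j$-th input is
\[
\phi_{0,j}=x_j,\qquad H_{i,j}=W_i\phi_{i-1,j},\qquad\phi_{i,j}=\varphi(H_{i,j})\quad(i<L),\qquad\hat y_j(W)=H_{L,j}.
\]
For $u\in(\R^q)^N$ put $R(u)=\frac1N\sum_j\mathcal L(y_j,u_j)$. The training loss is $\Lo(W)=R(\hat y(W))$. The backward pass is
\[
\Delta_{L,j}=\nabla_{u_j}R(\hat y(W)),\qquad\beta_{i,j}=W_{i+1}^*\Delta_{i+1,j},\qquad\Delta_{i,j}=\varphi'(H_{i,j})\,\beta_{i,j}\quad(i<L).
\]
In this notation the MF ODEs of \cite{PN20,NP23} read
\begin{equation}\label{eq:flow}
\frac{d}{dt}W_i=-\nabla_{W_i}\Lo(W)=-\sum_{j=1}^N\Delta_{i,j}\otimes\phi_{i-1,j},\qquad i\in[L].
\end{equation}
A \emph{trajectory} is a $C^1$ solution $[0,\infty)\to\cW$ of \eqref{eq:flow}.

We call $W$ a \emph{finite network} if each $\Omega_i$ is partitioned into finitely many cells of positive measure and the weights depend only on the cells. The cells are its neurons. A network of widths $n_i$ is the special case of $n_i$ cells of equal measure, and for it \eqref{eq:flow} is the small-step limit of SGD.

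\section{Generic convergence to global optima}\label{sec:global}

\subsection{Main result}

Let $R_*=\inf R$. For distinct inputs, this is the infimum of the training loss over all functions from $\R^d$ to $\R^q$.

\begin{assumption}\label{ass}
We assume the following.
\begin{enumerate}
\item Smooth rectifier: $\varphi'$ is bounded and Lipschitz. For some $\alpha\in[0,1)$, with $\sigma(h)=\max(h,\alpha h)$,
\[
|\varphi(h)-\sigma(h)|\le K,\qquad|\varphi(h)-h\varphi'(h)|\le K\qquad\text{for all }h\in\R.
\]
If $\alpha>0$, then also $\inf\varphi'>0$.
\item Loss: $\nabla R$ is Lipschitz, and $\inf\{|\nabla R(u)|:a\le R(u)\le b\}>0$ whenever $R_*<a\le b<\infty$.
\item Data: the inputs $x_j$ are nonzero and pairwise non-parallel.
\item Tameness: $\varphi$, $R$ and $\exp$ are definable in a common o-minimal structure on the real field.
\end{enumerate}
\end{assumption}

The first item holds with $\alpha=0$ for GELU, SiLU, softplus, Mish and ELU. It holds with $\alpha>0$ for smooth leaky rectifiers such as $\alpha h+(1-\alpha)\log(1+e^h)$. The second holds for the square, Huber, logistic and softmax cross-entropy losses, and for nonconvex losses such as $\log(1+|y-\hat y|^2)$. The third holds for any distinct inputs once a constant coordinate is appended. The fourth holds for all these examples, which are definable in the o-minimal structure generated by the Pfaffian functions \cite{Wil99}; see \cite{KGDJ25}. No item refers to the trajectory. Assumption \ref{ass} is in force from now on.

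The \emph{tangent kernel} $\cK(W)$ is the symmetric $Nq\times Nq$ matrix given by
\[
\langle u,\cK(W)u\rangle=\big\|\nabla_W\langle u,\hat y(W)\rangle\big\|^2 .
\]
We call $W$ \emph{sub-Gaussian} if $\sup_{p\ge1}p^{-1/2}\|w_i\|_{L^p}<\infty$ for every $i$. This is the moment condition of \cite{PN20}, and finite networks satisfy it. Since $\nabla\Lo$ need not be locally Lipschitz on $\cW$, we first record what we need about well-posedness.

\begin{thm}\label{thm:exist}
The loss $\Lo$ is $C^1$ and $\cK$ is continuous on $\cW$. There is a dense $G_\delta$ set $\cE\subset\cW$, containing every sub-Gaussian $W$, with the following property. Exactly one trajectory starts from each $W^0\in\cE$, and any trajectories whose initial points tend to $W^0$ converge to it uniformly on bounded time intervals. The trajectory of a finite network consists of finite networks with the same cells.
\end{thm}

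The proof is routine and is given in Section \ref{subsec:aux}. Our main result is the following.

\begin{thm}\label{thm:main}
For every depth $L\ge2$ the following statements hold.
\begin{itemize}
\item Case 1 (general loss): There is an open and dense set $\cG\subset\cW$ such that every trajectory starting in $\cG$ satisfies
\[
\lim_{t\to\infty}\Lo(W(t))=R_* .
\]
\item Case 2 (square-like loss): Suppose also that, for some $\mu>0$, we have $|\nabla R|^2\ge\mu(R-R_*)$ wherever $R\le R_*+\mu$. Then $\cG$ can be chosen so that every such trajectory converges exponentially fast in $\cW$ to a global minimizer $\bar W$, and $\cK(\bar W)$ is positive definite.
\end{itemize}
\end{thm}

By Theorem \ref{thm:exist}, every sub-Gaussian trajectory is approximated on any finite horizon by trajectories from $\cG$. The result therefore puts no limit on how far the features move.

To compare with \cite{PN20}, let $\mathcal D$ be the class of initializations used there. It consists of the sub-Gaussian $W$ such that, for each $i\in[L-1]$, the pair of incoming and outgoing weights of a neuron $C_i\sim P_i$ has full support in $\cH_{i-1}\times\cH_{i+1}$. For $W^0\in\cE$, let $\Lo_\infty(W^0)$ be the limit of the loss along its trajectory.

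\begin{cor}\label{cor:generic}
\leavevmode
\begin{enumerate}
\item The conclusions of Theorem \ref{thm:main} hold on a relatively open and dense subset of $\mathcal D$.
\item For countably many data sets, for instance all admissible ones with rational entries, there is a dense $G_\delta$ set of initializations from which the flow is well posed and converges globally on each of them.
\item For every $W^0\in\cE$, we have $\Lo_\infty(W^0)=R_*$ if and only if $\Lo_\infty:\cE\to\R$ is continuous at $W^0$.
\end{enumerate}
\end{cor}

Let us explain the idea behind Theorem \ref{thm:main}. Along any trajectory,
\begin{equation}\label{eq:energy}
-\frac d{dt}\Lo(W)=\|\nabla\Lo(W)\|^2=\langle\nabla R,\cK(W)\nabla R\rangle ,
\end{equation}
and hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:move}
\|W(t)-W(t')\|^2\le(t-t')\big(\Lo(W(t'))-\Lo(W(t))\big),\qquad t'\le t .
\end{equation}
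One would like to bound $\cK$ from below along a whole trajectory, but we do not attempt this directly. We show instead that for each ball of initializations there is $\kappa>0$ such that, for each time $T$, \emph{some} initialization in the ball has $\cK\succeq\kappa I$ around $W(T)$. This initialization depends on $T$. Unless its loss is already nearly optimal, it must lose a fixed amount after time $T$, however large $T$ is. On the other hand, there are only finitely many limiting losses. Every open set therefore contains a ball whose finite networks all have the same limiting loss, and they approach it uniformly. The two facts are compatible only if that limit is $R_*$.

\subsection{Proof of Theorem \ref{thm:main}}

The argument has six steps. Steps 2 and 3 concern the limiting losses, and Steps 4 and 5 concern diversity. Both parts use the identity of Step 1.

\paragraph*{Step 1: A scaling identity.}
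Consider a finite network, and write $s_k^2$ for the measure of the cell $A_k$ of neuron $k$. In each layer the functions $\mathbf 1_{A_k}/s_k$ are orthonormal. Let $\Theta_i$ be the matrix of $W_i$ in these bases, and let $\theta=(\Theta_1,\dots,\Theta_L)$. The coordinate vectors $z_{i,j}$ of $\phi_{i,j}$ satisfy
\begin{equation}\label{eq:coord}
z_{0,j}=x_j,\qquad z_{i,j}(k)=s_k\,\varphi\!\left(\frac{(\Theta_iz_{i-1,j})(k)}{s_k}\right),\qquad\hat y_j=\Theta_Lz_{L-1,j}.
\end{equation}
These formulas define a definable $C^1$ function $F(\mathbf s,\theta)=R(\hat y)$ for all $\mathbf s=(s_k)$ with positive entries, and $\nabla_\theta F$ is locally Lipschitz in $\theta$. When the $s_k^2$ sum to one in each layer,
\[
F=\Lo(W),\qquad|\theta|=\|W\|,\qquad|\nabla_\theta F|=\|\nabla\Lo(W)\|,
\]
and \eqref{eq:flow} becomes $\dot\theta=-\nabla_\theta F$.

Let $k$ be a neuron of layer $i$. Its \emph{incoming vector} $f_k$ is row $k$ of $\Theta_i$, and its \emph{outgoing vector} $g_k$ is column $k$ of $\Theta_{i+1}$. Let $h_j$ be the value of $H_{i,j}$ on $A_k$, and let $b_j$ be the $k$-th coordinate of $\beta_{i,j}$. The chain rule gives
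\begin{gather*}
\langle f_k,\nabla_{f_k}F\rangle=s_k\sum_jb_jh_j\varphi'(h_j),\qquad
\langle g_k,\nabla_{g_k}F\rangle=s_k\sum_jb_j\varphi(h_j),\\
\partial_{s_k}F=\sum_jb_j\big(\varphi(h_j)-h_j\varphi'(h_j)\big).
\end{gather*}
Therefore
\begin{equation}\label{eq:identity}
s_k\,\partial_{s_k}F=\langle g_k,\nabla_{g_k}F\rangle-\langle f_k,\nabla_{f_k}F\rangle .
\end{equation}
Both $\varphi$ and $\nabla R$ grow at most linearly, and $\varphi'$ is bounded. Induction over the layers thus gives $|b_j|\le\|\beta_{i,j}\|\le K(1+\|W\|)^{2L}$. Using the formula for $\partial_{s_k}F$ and then \eqref{eq:identity}, we obtain
\begin{equation}\label{eq:ds}
|\partial_{s_k}F|\le\min\left\{K(1+\|W\|)^{2L},\ \frac{\|W\|\,\|\nabla\Lo(W)\|}{s_k}\right\}.
\end{equation}

\paragraph*{Step 2: Finitely many critical levels.}
Let $\psi(r)=(e+r)\log(e+r)$. Let $\cC$ be the set of numbers $c$ for which there is a sequence $W^{(n)}\in\cW$ with
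\[
\Lo(W^{(n)})\to c,\qquad\psi(\|W^{(n)}\|)\,\|\nabla\Lo(W^{(n)})\|\to0 .
\]
The usual definition of a generalized critical value has no logarithm. We need it to handle neurons of vanishing mass, and we can afford it because $\int^\infty dr/\psi(r)=\infty$.

We first reduce to bounded widths by Carath\'eodory's theorem, in the spirit of \cite{JGHG22}.

\begin{lem}\label{lem:compress}
Let $m=2N(4N+1)+1$. For every $W\in\cW$ there is a finite network $W'$ with $m$ neurons in each hidden layer such that
\[
\Lo(W')=\Lo(W),\qquad\|\nabla\Lo(W')\|=\|\nabla\Lo(W)\|,\qquad\|W'\|\le\|W\| .
\]
\end{lem}

\begin{proof}
For a hidden layer $i$, let $\chi=(H_{i,j},\phi_{i,j},\beta_{i,j},\Delta_{i,j})_{j\in[N]}:\Omega_i\to\R^{4N}$. Choose representatives so that $\phi_{i,j}=\varphi(H_{i,j})$ and $\Delta_{i,j}=\varphi'(H_{i,j})\beta_{i,j}$ everywhere. The mean of an integrable random vector in finite dimension lies in the convex hull of its range. By Carath\'eodory's theorem, repeating points if necessary, there are $c_1,\dots,c_m\in\Omega_i$ and $p_1,\dots,p_m>0$ of sum one with
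\[
\E[\chi(C_i)\chi(C_i)^\top]=\sum_{k=1}^mp_k\,\chi(c_k)\chi(c_k)^\top .
\]
Partition $\Omega_i$ into cells $A_k$ of measures $p_k$. The rule
\[
J_i\langle a,\chi\rangle=\sum_k\langle a,\chi(c_k)\rangle\mathbf 1_{A_k},\qquad a\in\R^{4N},
\]
is then a well-defined isometry on the span of the components of $\chi$. Extend it by zero on the orthogonal complement. Let $J_0$ and $J_L$ be identities, and set $W_i'=J_iW_iJ_{i-1}^*$. This is a finite network with $\|W'\|\le\|W\|$, and
\[
W_i'J_{i-1}\phi_{i-1,j}=J_iH_{i,j},\qquad(W_{i+1}')^*J_{i+1}\Delta_{i+1,j}=J_i\beta_{i,j}.
\]
Since $J_i$ acts on the components of $\chi$ by evaluation, it preserves the two pointwise relations between them. By induction, the forward and backward passes of $W'$ are the images under the $J_i$ of those of $W$. In particular the outputs agree. So do the gradient norms, because
\[
\|\nabla_{W_i}\Lo\|^2=\sum_{j,j'}\langle\Delta_{i,j},\Delta_{i,j'}\rangle\langle\phi_{i-1,j},\phi_{i-1,j'}\rangle .\qedhere
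\]
\end{proof}

We use the following standard facts about o-minimal structures \cite[Chapters 1, 3, 6 and 7]{vdD98}.
\begin{itemize}
\item Definability is preserved by first-order constructions. A definable subset of $\R$ is a finite union of points and intervals.
\item A definable family of nonempty sets has a definable selection.
\item For a definable family of maps from subsets of $\R$ to $\R^n$, there is $M$ such that the domain of each map splits into at most $M$ points and open intervals, with every coordinate $C^1$ and monotone on each interval.
\end{itemize}

\begin{lem}\label{lem:sard}
The set $\cC$ is finite.
\end{lem}

\begin{proof}
For $r\ge0$ and $\eta\in(0,1)$ let
\[
S(r,\eta)=\big\{\Lo(W):\ \|W\|\le r,\ \psi(r)\|\nabla\Lo(W)\|\le\eta\big\}.
\]
By Lemma \ref{lem:compress}, this set is unchanged if $W$ ranges only over finite networks $(\mathbf s,\theta)$ with $m$ neurons per hidden layer. Hence the sets $S(r,\eta)$ form a definable family. We claim that
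\begin{equation}\label{eq:measure}
|S(r,\eta)|\le K\eta\log(e/\eta)\qquad\text{for all }r\ge0 .
\end{equation}

For $u\in S(r,\eta)$ select a network $(\mathbf s(u),\theta(u))$ witnessing this membership, definably in $(u,r,\eta)$. Then $S(r,\eta)$ splits into at most $M$ points and intervals, with $M$ independent of $(r,\eta)$, such that all coordinates of the selection are $C^1$ and monotone on each interval $J$. Differentiating $F(\mathbf s(u),\theta(u))=u$ gives
\[
|J|\le\int_J|\nabla_\theta F|\,|\theta'|\,du+\sum_k\int_J|\partial_{s_k}F|\,|s_k'|\,du .
\]
Each coordinate of $\theta$ has variation at most $2r$ on $J$, so the first term is at most $Kr\eta/\psi(r)\le K\eta$. Put $a=\eta/\log(e+r)$ and $P=K(1+r)^{2L}\ge1$. By \eqref{eq:ds} and the monotonicity of $s_k\in(0,1]$, each remaining integral is at most
\[
\int_0^1\min\{P,a/s\}\,ds=a\big(1+\log(P/a)\big)\le K\eta\log(e/\eta).
\]
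This proves \eqref{eq:measure}.

Let $U_\eta=\bigcup_rS(r,\eta)$. Then $\cC$ is the intersection of the closures of the $U_\eta$, so it is definable. Suppose it is infinite. It then contains a nonempty bounded open interval $J_0$. Each $U_\eta$ is definable and dense in $J_0$, so it omits only finitely many points of $J_0$. Thus, for all but countably many $u\in J_0$, there are $W^{(n)}$ with
\[
\Lo(W^{(n)})=u,\qquad\psi(\|W^{(n)}\|)\,\|\nabla\Lo(W^{(n)})\|\to0 .
\]

Fix such a $u$ and fix $\eta$. The set $\{r:u\in S(r,\eta)\}$ is unbounded. Indeed, it contains $\|W^{(n)}\|$ for all large $n$, and if these norms are bounded it contains every $r\ge\sup_n\|W^{(n)}\|$. Being definable, it contains a half-line. Fatou's lemma along the integers now gives
\[
|J_0|\le\liminf_{r\to\infty,\ r\in\mathbb N}|S(r,\eta)|\le K\eta\log(e/\eta).
\]
Letting $\eta\to0$ yields a contradiction.
\end{proof}

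\paragraph*{Step 3: Uniform descent between critical levels.}
Intervals that avoid $\cC$ are crossed in a bounded time.

\begin{lem}\label{lem:descent}
Let $a<b$ with $[a,b]\cap\cC=\emptyset$, and let $r\ge0$. There is $T<\infty$ such that every trajectory with $\|W(0)\|\le r$ and $\Lo(W(0))\le b$ has $\Lo(W(T))<a$. In particular, the limiting loss of every trajectory belongs to $\cC$.
\end{lem}

\begin{proof}
By the compactness of $[a,b]$, there is $\gamma>0$ such that $\psi(\|W\|)\|\nabla\Lo(W)\|\ge\gamma$ whenever $\Lo(W)\in[a,b]$. Suppose $\Lo(W(T))\ge a$. Let $\ell(t)$ be the length of the trajectory up to time $t$, so that $\|W(t)\|\le r+\ell(t)$. By \eqref{eq:energy},
\[
b-a\ge\int_0^T\|\nabla\Lo(W(t))\|\,\ell'(t)\,dt\ge\gamma\int_0^{\ell(T)}\frac{d\ell}{\psi(r+\ell)} .
\]
Since $1/\psi$ is not integrable, $\ell(T)\le\ell_*$ for some $\ell_*$ depending only on $a,b,r$. Hence $\|\nabla\Lo\|\ge\gamma/\psi(r+\ell_*)$ on $[0,T]$, and \eqref{eq:energy} gives $T\le(b-a)\psi(r+\ell_*)^2/\gamma^2$. Any larger $T$ has the required property.

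If a limiting loss $c$ were not in $\cC$, some interval $[c,b]$ would avoid $\cC$. The loss would then drop below $c$, which is impossible.
\end{proof}

\paragraph*{Step 4: Diversity of the weights, uniformly in time.}
Fix a finite network $W^0$ with $n_i$ neurons in hidden layer $i$, positive integers $m_1,\dots,m_{L-1}$, and an index $i_0\in[L-1]$. For small $s>0$, remove the fraction $m_is^2$ from each cell of layer $i$, and divide the removed set into $m_i$ cells of measure $s^2$. We call these the \emph{new} neurons and the shrunken cells the \emph{old} ones. An \emph{$s$-enlargement} is any finite network with these cells. Its layer dimensions are $D_0=d$, $D_i=n_i+m_i$ and $D_L=q$.

For a new neuron $k$ of layer $i$ set
\[
(v_k,\tilde v_k)=\begin{cases}(f_k,g_k),&i\le i_0,\\(g_k,f_k),&i>i_0.\end{cases}
\]
We shall steer the vectors $v_k$. They are rows of $\Theta_1,\dots,\Theta_{i_0}$ and columns of $\Theta_{i_0+2},\dots,\Theta_L$, so no two of them share a coordinate of $\theta$.

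\begin{lem}\label{lem:steer}
For every $\delta>0$ there is $\rho>0$ with the following property. For every $T\ge0$, every sufficiently small $s$ (depending on $T$), and every choice of unit vectors $e_k$ of the appropriate dimensions, there is an $s$-enlargement $W(0)$ with $\|W(0)-W^0\|<\delta$ whose trajectory satisfies
\[
v_k(T)=\lambda_ke_k\quad\text{with }\lambda_k\ge\rho,\qquad\text{for every new neuron }k .
\]
\end{lem}

\begin{proof}
Choose $\rho_1,\dots,\rho_{L-1}>0$ with $\sum_im_i\rho_i^2\le\delta^2/4$ and
\[
m_{i+1}\rho_{i+1}^2\le\rho_i^2/2\quad(i<i_0),\qquad m_{i-1}\rho_{i-1}^2\le\rho_i^2/2\quad(i>i_0+1).
\]
This is achieved by letting the $\rho_i$ decrease quickly away from layers $i_0$ and $i_0+1$. Put $\rho=\frac12\min_i\rho_i$.

Let $W^s$ be obtained from $W^0$ by setting to zero all weights that touch a new neuron. The weights of $W^0$ are bounded, so $\|W^s-W^0\|<\delta/2$ for small $s$. Let $\mathcal M$ be the product, over the new neurons, of the unit spheres of the spaces in which the $v_k$ lie. For $\omega=(\omega_k)\in\mathcal M$, modify $W^s$ by setting $v_k=\rho_i\omega_k$ for each new neuron $k$ of layer $i$. The resulting network $W^{s,\omega}$ is at distance less than $\delta$ from $W^0$.

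In $W^{s,\omega}$, the only nonzero entries of $\tilde v_k$ are those shared with the steered vectors of an adjacent layer. Hence $|\tilde v_k|^2$ is at most $m_{i+1}\rho_{i+1}^2$ if $i<i_0$, is zero if $i\in\{i_0,i_0+1\}$, and is at most $m_{i-1}\rho_{i-1}^2$ if $i>i_0+1$. In all cases
\[
|v_k(0)|^2-|\tilde v_k(0)|^2\ge\rho_i^2/2 .
\]

Run the flow from $W^{s,\omega}$. The loss is bounded on bounded sets, so \eqref{eq:move} gives $\|W(t)\|\le r_T$ on $[0,T]$, with $r_T$ independent of $s$ and $\omega$. By \eqref{eq:identity} and \eqref{eq:ds},
\[
\left|\frac d{dt}\big(|v_k|^2-|\tilde v_k|^2\big)\right|=2s\,|\partial_{s_k}F|\le2sK(1+r_T)^{2L}.
\]
For sufficiently small $s$ we conclude that $|v_k(t)|\ge\rho_i/2\ge\rho$ for all $t\le T$, all $\omega$ and all new $k$. The maps
\[
\Gamma_t:\mathcal M\to\mathcal M,\qquad\Gamma_t(\omega)=\big(v_k(t)/|v_k(t)|\big)_k,\qquad0\le t\le T,
\]
are therefore well defined. They are jointly continuous in $(t,\omega)$, by continuous dependence for a finite-dimensional locally Lipschitz ODE, and $\Gamma_0$ is the identity. Now $\mathcal M$ is a compact manifold without boundary. A map homotopic to its identity sends each component to itself with degree one modulo $2$, and so is onto. Any $\omega$ with $\Gamma_T(\omega)=(e_k)$ proves the lemma.
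\end{proof}

\paragraph*{Step 5: Nondegeneracy of the tangent kernel.}
We now choose the directions. The other weights may be very large at time $T$, and we have no control over them. We therefore need a lower bound on $\cK$ that holds whatever they are.

\begin{lem}\label{lem:kernel}
For every finite network $W^0$ and every $\delta>0$ there is $\kappa>0$ with the following property. For every $T\ge0$ there is a finite network $W(0)$ with $\|W(0)-W^0\|<\delta$ such that $\cK(W')\succeq\kappa I$ for every $W'$ with the same cells and with $\|W'-W(T)\|\le\kappa$.
\end{lem}

\begin{proof}
Take $m_1=N$. If $\alpha=0$, take $i_0=L-1$ and define $m_i=D_{i-1}$ successively for $i=2,\dots,L-1$. If $\alpha>0$, take $i_0=1$ and define $m_i=D_{i+1}$ successively for $i=L-1,\dots,2$. Let $\rho$ be given by Lemma \ref{lem:steer}.

It suffices to find unit vectors $e_k$ and numbers $\zeta,s_0,\kappa'>0$ such that $\cK\succeq\kappa'I$ for every $s$-enlargement with $s\le s_0$ and
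\begin{equation}\label{eq:aligned}
v_k=\lambda_ke_k',\qquad\lambda_k\ge\rho,\qquad|e_k'-e_k|\le\zeta\qquad\text{for all new }k .
\end{equation}
Indeed, Lemma \ref{lem:steer} then gives the claim with $\kappa=\min(\kappa',\rho\zeta)$, which does not depend on $T$. Below we decrease $\zeta$ and $s_0$ finitely many times.

Consider a network satisfying \eqref{eq:aligned}. Let $Z_i$ be the $D_i\times N$ matrix with columns $z_{i,j}$. Let $Z_i^{\rm new}$ be its submatrix of rows indexed by the new neurons, so that $\sv(Z_i)\ge\sv(Z_i^{\rm new})$. By Assumption \ref{ass} and the homogeneity of $\sigma$,
\begin{equation}\label{eq:homog}
|s_k\varphi(h/s_k)-\sigma(h)|\le Ks_k\qquad\text{for all }h\in\R .
\end{equation}
We write $O(s)$ for a matrix whose entries are bounded by $Ks$.

\emph{The first layer.} The functions $e\mapsto\sigma(\langle e,x_j\rangle)$, $j\in[N]$, are linearly independent. As in \cite{DZPS19}, this is because at a point of $x_j^\perp$ lying on no other hyperplane $x_{j'}^\perp$, the $j$-th function is the only one that is not differentiable. So there are unit vectors $e_1,\dots,e_N\in\R^d$ for which the matrix $[\sigma(\langle e_k,x_j\rangle)]_{k,j}$ is invertible. Assign them to the new neurons of layer $1$. By \eqref{eq:homog},
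\[
Z_1^{\rm new}=\diag(\lambda_k)\,[\sigma(\langle e_k',x_j\rangle)]_{k,j}+O(s).
\]
For small $\zeta$ and $s_0$, this gives $\sv(Z_1^{\rm new})\ge\kappa_1$ for a constant $\kappa_1>0$.

\emph{The case $\alpha=0$: forward diversity.} Let $2\le i\le L-1$, and suppose we have arranged that $\sv(Z_{i-1}^{\rm new})\ge\kappa_{i-1}>0$. Let $z$ be a column of $Z_{i-1}$. Since $\sigma\ge0$, \eqref{eq:homog} shows that its old entries are at least $-K$ and its new entries are at least $-Ks$. The new entries have Euclidean norm at least $\kappa_{i-1}$. For small $s_0$, their positive parts therefore sum to at least $\kappa_{i-1}/2$.

Let $\xi>0$, and let $e\in\R^{D_{i-1}}$ have its old coordinates in $(0,\xi)$ and its new coordinates in $(1,2)$. Then
\[
\langle e,z\rangle\ge\kappa_{i-1}/2-2Km_{i-1}s-Kn_{i-1}\xi>0
\]
once $\xi$ and $s_0$ are small. Fix such a $\xi$. The positive multiples of these vectors $e$ form a nonempty open cone, which does not depend on the network. Choose a basis of $\R^{D_{i-1}}$ made of unit vectors in this cone, and assign it to the $m_i=D_{i-1}$ new neurons of layer $i$.

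Let $E$ and $E'$ be the square matrices with rows $e_k$ and $e_k'$. For small $\zeta$, the rows of $E'$ remain in the cone and $\sv(E')\ge\sv(E)/2>0$. All entries of $E'Z_{i-1}$ are then positive, so $\sigma$ acts on them as the identity:
\[
Z_i^{\rm new}=\diag(\lambda_k)\,E'Z_{i-1}+O(s).
\]
For small $s_0$ we obtain $\sv(Z_i^{\rm new})\ge\kappa_i:=\rho\,\sv(E)\,\kappa_{i-1}/4$. This completes the induction. Keeping only the contribution of the last layer to $\cK$, we get
\[
\langle u,\cK u\rangle\ge\Big\|\sum_ju_j\otimes\phi_{L-1,j}\Big\|^2\ge\kappa_{L-1}^2|u|^2 .
\]

\emph{The case $\alpha>0$: backward diversity.} For $2\le i\le L-1$, assign the standard basis of $\R^{D_{i+1}}$ to the $m_i=D_{i+1}$ new neurons of layer $i$. The vectors $\lambda_ke_k'$ are rows of $\Theta_{i+1}^\top$, so $\sv(\Theta_{i+1}^\top)\ge\rho/2$ for small $\zeta$. Run the backward pass from $\Delta_{L,j}=u_j$. With $\gamma=(\rho/2)\inf\varphi'$ we have $\|\Delta_{i,j}\|\ge\gamma\|\Delta_{i+1,j}\|$ for $2\le i\le L-1$. As for the pyramidal networks of \cite{NM20}, we keep only the contribution of the second layer:
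\[
\langle u,\cK u\rangle\ge\Big\|\sum_j\Delta_{2,j}\otimes\phi_{1,j}\Big\|^2\ge\kappa_1^2\sum_j\|\Delta_{2,j}\|^2\ge\kappa_1^2\gamma^{2(L-2)}|u|^2 .\qedhere
\]
\end{proof}

\paragraph*{Step 6: Conclusion.}
Let $U\subset\cW$ be open and nonempty. We shall find a nonempty open subset of $U$ on which the conclusion holds. The union of these subsets over all $U$ is the required set $\cG$.

Finite networks are dense in $\cW$. By Lemmas \ref{lem:sard} and \ref{lem:descent}, their limiting losses lie in the finite set $\cC$. So among the finite networks in $U$ there is one, $W^0$, whose limiting loss $c\ge R_*$ is smallest. Pick $b>c$ with $(c,b]\cap\cC=\emptyset$, and a time $T_0$ at which the trajectory from $W^0$ has loss less than $b$.

By Theorem \ref{thm:exist}, there is an open ball $B\subset U$ around $W^0$, of some radius $\delta$, such that all trajectories from $B$ have loss at most $b$ at time $T_0$. Their norms at that time are uniformly bounded, by \eqref{eq:move}. For each $\eta\in(0,b-c)$, Lemma \ref{lem:descent} therefore gives a time $T_\eta$ such that
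\begin{equation}\label{eq:uniform}
\Lo(W(T_\eta))<c+\eta\qquad\text{for every trajectory starting in }B .
\end{equation}

Let $\kappa$ be given by Lemma \ref{lem:kernel} for $W^0$ and $\delta$. It does not depend on $\eta$. For each $\eta$, let $W^\eta(\cdot)$ be the trajectory that the lemma provides for $T=T_\eta$. It starts from a finite network in $U$, so by the minimality of $c$,
\begin{equation}\label{eq:squeeze}
c\le\Lo(W^\eta(t))<c+\eta\qquad\text{for all }t\ge T_\eta .
\end{equation}

Suppose that $c>R_*$. By Assumption \ref{ass}, $|\nabla R|\ge\gamma>0$ on $\{c\le R\le b\}$. Take $\eta<\min(\kappa^2,\kappa\gamma^2)$. By \eqref{eq:move} and \eqref{eq:squeeze}, $W^\eta(t)$ stays within distance $\kappa$ of $W^\eta(T_\eta)$ during $[T_\eta,T_\eta+1]$. By \eqref{eq:energy}, the loss decreases by at least $\kappa\gamma^2>\eta$ over this interval. This contradicts \eqref{eq:squeeze}. Hence $c=R_*$, and \eqref{eq:uniform} proves Case 1 on $B$.

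For Case 2 we use a standard trapping argument. Write $X(t)=\Lo(W(t))-R_*$ for the excess loss of a trajectory. Suppose that, after some time $T$, the inequality $\|\nabla\Lo\|^2\ge\lambda X$ holds as long as $\|W(t)-W(T)\|\le r$. During that period, while $X>0$, \eqref{eq:energy} gives
\[
\dot X\le-\lambda X,\qquad\|\dot W\|\le-\frac2{\sqrt\lambda}\,\frac d{dt}\sqrt X .
\]
If $X$ vanishes, the trajectory stops. So if $X(T)<\lambda r^2/4$, the period never ends. In that case $X$ decays exponentially, and so does the length of the trajectory after time $t$, which is at most $2\sqrt{X(t)/\lambda}$.

Apply this to $W^\eta$ with $\eta<\min(\mu,\mu\kappa^3/4)$, $T=T_\eta$, $\lambda=\kappa\mu$ and $r=\kappa$. The trajectory converges to some $\bar W$ with $\Lo(\bar W)=R_*$ and $\cK(\bar W)\succeq\kappa I$. By continuity, $\cK\succeq(\kappa/2)I$ on a closed ball of $\cW$ around $\bar W$, of some radius $2r'$. At a sufficiently late time $T'$,
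\[
\|W^\eta(T')-\bar W\|<r',\qquad\Lo(W^\eta(T'))-R_*<\min(\mu,\kappa\mu r'^2/8).
\]
By Theorem \ref{thm:exist}, these strict inequalities hold for all trajectories from an open neighborhood of $W^\eta(0)$ in $B$. The trapping argument with $T=T'$, $\lambda=\kappa\mu/2$ and $r=r'$ proves Case 2 on this neighborhood. This completes the proof of Theorem \ref{thm:main}. \qed

\subsection{Proofs of Theorem \ref{thm:exist} and Corollary \ref{cor:generic}}\label{subsec:aux}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
We combine a truncation, as in \cite{NP23}, with the usual argument for generic well-posedness \cite{LY73}. For $B\ge1$ let
\[
\tau_B(W)=\sum_{i,j}\big\|\beta_{i,j}\mathbf 1_{\{|\beta_{i,j}|>B\}}\big\|.
\]
On the ball of radius $r$, the quantities $H_{i,j}$, $\phi_{i,j}$ and $\Delta_{L,j}$ are $K_r$-Lipschitz functions of $W$. For two points $W,W'$ of this ball we have, pointwise in each hidden layer,
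\[
|\Delta_{i,j}-\Delta_{i,j}'|\le K|\beta_{i,j}-\beta_{i,j}'|+KB|H_{i,j}-H_{i,j}'|+K|\beta_{i,j}|\mathbf 1_{\{|\beta_{i,j}|>B\}} .
\]
Also $\|\beta_{i,j}-\beta'_{i,j}\|\le r\|\Delta_{i+1,j}-\Delta'_{i+1,j}\|+K_r\|W-W'\|$. Backward induction gives
\begin{equation}\label{eq:stab}
\|\nabla\Lo(W)-\nabla\Lo(W')\|\le K_r\big(B\|W-W'\|+\tau_B(W)\big).
\end{equation}
Here $\nabla\Lo$, as given in \eqref{eq:flow}, is the Gateaux gradient, by dominated convergence. Since $\tau_B(W)\to0$ as $B\to\infty$, it is continuous, and so $\Lo$ is $C^1$. This justifies \eqref{eq:energy} and \eqref{eq:move}. The same argument with a linear function in place of $R$ shows that $\cK$ is continuous.

For a finite network, the equation $\dot\theta=-\nabla_\theta F$ is locally Lipschitz, and its solution is global by \eqref{eq:move}. This gives a trajectory with the same cells.

Let $W^0$ be sub-Gaussian. Its averages over dyadic partitions are finite networks $W^{(n)}(0)$ that converge to $W^0$ and obey the same moment bounds. Let $W^{(n)}(\cdot)$ be the trajectories just constructed. Fix $T$, and let $K_T$ depend on $T$ and $W^0$ but not on $n$. For $c\in\Omega_i$, let $M(t,c)$ be the norm of the pair of incoming and outgoing weights of $c$ in $W^{(n)}(t)$. By \eqref{eq:move} and \eqref{eq:flow}, for $t\le T$,
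\[
|H_{i,j}(t,c)|+|\beta_{i,j}(t,c)|\le K_TM(t,c),\qquad M(t,c)\le M(0,c)+K_T\int_0^t(1+M(t',c))\,dt' .
\]
By Jensen's inequality, $M(0,C_i)$ is sub-Gaussian uniformly in $n$. Gronwall's lemma then gives $\tau_B(W^{(n)}(t))\le K_Te^{-B^2/K_T}$.

Let $\eta\le1$, and take $n$ with $\|W^{(n)}(0)-W^0\|\le\eta$. By \eqref{eq:stab} and Gronwall's lemma, every trajectory $W'$ starting within distance $\eta$ of $W^0$ satisfies
\[
\sup_{t\le T}\|W'(t)-W^{(n)}(t)\|\le e^{K_TB}\big(2\eta+K_Te^{-B^2/K_T}\big).
\]
The right-hand side is made arbitrarily small by taking $B$ large and then $\eta$ small.

For $p\in\mathbb N$, let $\cE_p$ be the union of the open sets $U$ such that any two trajectories from $U$ stay within distance $1/p$ of each other on $[0,p]$. We have shown that the $G_\delta$ set $\cE=\bigcap_p\cE_p$ contains all sub-Gaussian points, so it is dense. If $W^0\in\cE$, the trajectories of finite networks tending to $W^0$ are uniformly Cauchy on bounded intervals. Their limit is a trajectory, because $\nabla\Lo$ is continuous and is bounded on bounded sets. Uniqueness and continuous dependence follow from the definition of $\cE$.
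\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:generic}]
For the first statement it suffices to show that $\mathcal D$ is dense in $\cW$. Start from a finite network $W$. List triples $(i_n,f_n,g_n)$, with $i_n\in[L-1]$ and bounded $f_n\in\cH_{i_n-1}$, $g_n\in\cH_{i_n+1}$. Do so in such a way that for each $i$, the pairs with $i_n=i$ in any tail of the list are dense in $\cH_{i-1}\times\cH_{i+1}$. Let $b_n\ge1$ be an increasing sequence bounding the supremum norms of $W$, $f_n$ and $g_n$. For $\eta\in(0,1)$, take disjoint sets $A_n\subset[0,1]$ of measures $\eta2^{-n}e^{-b_n^2}$.

For $n=1,2,\dots$ in turn, overwrite the incoming and outgoing weights of every $c\in A_n$ in layer $i_n$ by $f_n$ and $g_n$. Each entry is overwritten at most twice, so the result is well defined. Its weights satisfy $\E e^{|w_i|^2}<\infty$, and it is within distance $K\sum_nb_n|A_n|^{1/2}\le K\sqrt\eta$ of $W$. On $A_n$, the final pair differs from $(f_n,g_n)$ by at most $K\sum_{l>n}b_l|A_l|^{1/2}$, which tends to zero. The result therefore lies in $\mathcal D$.

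The second statement follows from Baire's theorem, applied to the sets $\cG\cap\cE$ of the various data sets.

For the third, note that $\cG\cap\cE$ is dense. Continuity at $W^0$ thus forces $\Lo_\infty(W^0)=R_*$. Conversely, $\Lo_\infty$ is the infimum over $t$ of the continuous functions $W(0)\mapsto\Lo(W(t))$ on $\cE$, so it is upper semicontinuous. It is therefore continuous wherever it takes its minimal value $R_*$.
\end{proof}

\section{Consequences for large-width networks}\label{sec:finite}

We pass to finite widths through the sampling procedure of \cite{NP23,PN20}. Fix $W^0\in\cG$, with kernels $w_i^0$.
\begin{enumerate}
\item Draw independent points $C_i(k)\sim P_i$, for $i\in[L-1]$ and $k\in[n_i]$.
\item Initialize $\mathbf w_1(k)=w_1^0(C_1(k))$, $\mathbf w_i(l,k)=w_i^0(C_{i-1}(l),C_i(k))$ and $\mathbf w_L(l,1)=w_L^0(C_{L-1}(l))$. Then run SGD with independently drawn data indices.
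\end{enumerate}
In the corresponding result of \cite{PN20}, the step size tends to zero and the widths to infinity before the time does. Because $\cG$ is open, we can let time tend to infinity at fixed widths and, for the square loss, at a fixed step size. No relation between the widths is needed.

\begin{cor}\label{cor:sgd}
With probability tending to one as $\min_{i\in[L-1]}n_i\to\infty$, the initialization $\mathbf W(0)$ has the following properties.
\begin{itemize}
\item Case 1: The gradient flow from $\mathbf W(0)$ converges globally, and
\[
\lim_{t\to\infty}\lim_{\epsilon\to0}\Lo\big(\mathbf W(\lfloor t/\epsilon\rfloor)\big)=R_*,
\]
where the inner limit is in probability given $\mathbf W(0)$.
\item Case 2: For the square loss, with $\cG$ as in Case 2 of Theorem \ref{thm:main},
\[
\lim_{\epsilon\to0}\ \mathbb P\Big(\lim_{\nu\to\infty}\Lo(\mathbf W(\nu))=0\ \Big|\ \mathbf W(0)\Big)=1 .
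\]
\end{itemize}
\end{cor}

\begin{proof}
Relabel the neurons of each layer so that the $C_i(k)$ increase with $k$, and give neuron $k$ the cell $((k-1)/n_i,k/n_i]$. Sampling then turns any $V\in\cW$ into a random finite network $\mathsf SV$. The map $\mathsf S$ is linear, and $\E\|\mathsf SV\|^2=\|V\|^2$. If $V$ has continuous kernels, then $\mathsf SV\to V$ in probability, by the Glivenko--Cantelli theorem. Such $V$ are dense, so $\mathbf W(0)=\mathsf SW^0\to W^0$ in probability. Since $\cG$ is open, $\mathbf W(0)\in\cG$ with probability tending to one.

Fix the widths and such an initialization, and let $W(t)$ be its trajectory. From now on constants may depend on both. The single-sample gradients are locally Lipschitz on a finite-dimensional space. By the ODE method \cite{KY03}, $\mathbf W(\lfloor t/\epsilon\rfloor)\to W(t)$ in probability as $\epsilon\to0$, for each $t$. Case 1 now follows from Theorem \ref{thm:main}.

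In Case 2, $W(t)\to\bar W$ with $\Lo(\bar W)=0$ and $\cK(\bar W)$ positive definite. So there are $r,\lambda>0$ such that on the ball of radius $3r$ around $\bar W$, in the finite-dimensional parameter space, $\nabla\Lo$ is Lipschitz, $\|\nabla\Lo\|^2\ge\lambda\Lo$, and each single-sample gradient has squared norm at most $K\Lo$. For small $\epsilon$, a step from the ball of radius $2r$ stays in the larger ball. It multiplies the loss, in conditional expectation, by at most
\[
1-\lambda\epsilon+K\epsilon^2\le1-\lambda\epsilon/2 .
\]

Suppose SGD is started within distance $r$ of $\bar W$, with loss $X_0$. Let $\nu_*$ be its exit time from the ball of radius $2r$. Then
\[
\E\big[\Lo(\mathbf W(\nu))\mathbf 1_{\{\nu<\nu_*\}}\big]\le(1-\lambda\epsilon/2)^\nu X_0 .
\]
These bounds are summable, so the loss tends to zero almost surely on $\{\nu_*=\infty\}$. The expected distance travelled up to time $\nu_*$ is at most
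\[
\epsilon\sum_{\nu\ge0}\sqrt{KX_0}\,(1-\lambda\epsilon/2)^{\nu/2}\le\frac{4\sqrt{KX_0}}\lambda .
\]
By Markov's inequality, $\mathbb P(\nu_*<\infty)\le4\sqrt{KX_0}/(\lambda r)$. We apply this from step $\lfloor t/\epsilon\rfloor$ onward, let $\epsilon\to0$, and then let $t\to\infty$. Since $W(t)\to\bar W$ and $\Lo(W(t))\to0$, the claim follows.
\end{proof}

\end{document}
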